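# Entropy versus Mutual Information in Multi-Classification via Grid Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin and Tishby (2008) gave two generalization bounds for classifiers that cluster each of $d$ categorical features separately. One charges for the entropy of the clusters, and the other for the mutual information between features and clusters. We determine how far the second charge can improve on the first. For zero-one loss and $4\le I\le d$, the entropy needed to match a classifier of information $I$, up to a fixed small excess loss, is of order $I\ln(ed/I)$ in the worst case. If every feature is uniformly distributed, with arbitrary dependence between features, the order is $I\min\{I,\ln(ed/I)\}$. In that case the gap is at most quadratic for any number of features, values and labels, and the quadratic gap is attained. For features with sufficiently many values $n$, we construct a family of problems that requires order $kn$ examples. The information bound certifies small loss at this order, while the entropy bound needs more than $k^2n$ examples.

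## 1. Introduction

A grid clustering classifier sends each categorical feature through its own, possibly stochastic, mapping to a set of clusters. It then reads a label from a table indexed by the clusters. Seldin and Tishby (2008) bounded its generalization error in two ways: by the total entropy $H$ of the cluster variables, and by their total mutual information $I$ with the features. Although $I\le H$, in their single-feature experiments the entropy bound was slightly ahead on average.

Comparing the two penalties on one classifier says little, since a mapping that outputs a coin flip has positive entropy and no information. Each bound should be allowed to choose its own classifier. We therefore ask how much entropy is needed to predict as well as a given classifier of information $I$. The same choice of penalty separates the information bottleneck from its deterministic version (Strouse & Schwab, 2017). Later work on co-clustering develops the information form of the bound (Seldin & Tishby, 2010).

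The standard way to turn information into entropy is channel simulation (Harsha et al., 2010; Li & El Gamal, 2018), which is now understood very precisely (Li, 2025; Li, 2026; Flamich et al., 2026). Applied to each feature, it gives $H=O(I+d)$. No refinement of exact simulation can remove $d$. A fair bit transmitted with correlation $d^{-1/2}$ carries information at most $1/d$, but a mixture of deterministic mappings that reproduces it must reveal the bit with probability at least $d^{-1/2}$. A grid classifier is also a simultaneous message protocol, and compression of such protocols message by message (Chakrabarti et al., 2001; Jain et al., 2003) likewise pays an overhead for each player.

The closest result we know that has no dependence on $d$ concerns bits observed through symmetric noise. Such observations can be replaced by a random subset of exact bits (Samorodnitsky, 2016; Polyanskiy & Wu, 2017). Ben-David and Blais (2020) deduced that noisy and exact non-adaptive queries compute Boolean functions at the same cost, up to a constant factor.

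In this paper we settle the question for arbitrary alphabets and mappings, at a fixed excess loss. The linear relation suggested by the binary case is false: an example based on parities needs entropy of order $I^2$. Our main technical result is that, when the features have uniform marginals, order $I^2$ always suffices for zero-one loss. We also find the exact order for each $d$, with and without the assumption on the marginals. The upper bounds extend to every bounded loss, at a cost polylogarithmic in the number of labels.

## 2. A Brief Review of the Two Generalization Bounds

Let $p$ be a distribution of features $X=(X_1,..,X_d)$ and a label $Y$. All alphabets are finite, there are $n_y$ labels, and the loss $l$ takes values in $[0,1]$. A classifier $Q$ draws clusters $C_i\sim q_i(\cdot|X_i)$ independently, with $C_i\in\{1,..,m_i\}$, and predicts $\hat Y\sim q(\cdot|C_1,..,C_d)$. Its expected loss is $L(Q)=\mathbb E\,l(\hat Y,Y)$ and its empirical loss is $\hat L(Q)$. We write $h$ for a classifier whose mappings and table are deterministic.

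Each feature has a weight distribution $\mu_i$ of full support. Put $\nu_i(c)=\sum_x\mu_i(x)q_i(c|x)$, discard unused clusters, and define

$$H_i(Q)=H(\nu_i),\qquad I_i(Q)=\sum_x\mu_i(x)D(q_i(\cdot|x)\|\nu_i).$$

Their sums over $i$ are $H(Q)$ and $I(Q)$. Information is measured in nats, and $\lesssim$ hides an absolute constant.

**Theorem 1** (Seldin & Tishby, 2008). *Let each feature have $n$ values and let the $\mu_i$ be uniform. For any $p$, each of the following holds for all $Q$ with probability at least $1-\delta$ over an i.i.d. sample of size $N$:*

$$L(Q)\le\hat L(Q)+\sqrt{\frac{nH(Q)+K}{2N}},\tag{1}$$

$$L(Q)\le\hat L(Q)+\sqrt{\frac{nI(Q)+\frac12\ln(4N)+K}{2N}},\tag{2}$$

*where $K=\sum_i\big(m_i\ln n+\frac14(\ln n+1)^2\big)+(\prod_i m_i)\ln n_y-\ln\delta$.*

We use two further published results.

**Theorem 2** (Strong functional representation; Li & El Gamal, 2018). *For finite random variables $X,C$ there are a seed $Z$, independent of $X$, and a function $f$ such that $(X,f(X,Z))$ has the law of $(X,C)$ and $H(f(X,Z)|Z)\lesssim 1+I(X;C)$.*

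**Theorem 3** (Tensorization; Ahlswede & Gács, 1976; Raginsky, 2016). *Let $P_i$ be distributions and $W_i$ channels on finite sets. Suppose that $D(P'W_i\|P_iW_i)\le\eta D(P'\|P_i)$ for all $i$ and $P'$. Then the same inequality holds for $\bigotimes_iP_i$ and $\bigotimes_iW_i$, for every $P'$ on the product space.*

## 3. A Formal Definition of the Price of Entropy

We measure the distance between the two penalties by the following quantity.

**Definition 1.** *Take zero-one loss and uniform weights $\mu_i$. The* price of entropy *is*

$$\Pi_\varepsilon(I,d)=\sup_{p,\;Q:\,I(Q)\le I}\ \inf\{H(Q'):L(Q')\le L(Q)+\varepsilon\},$$

*where $p$ ranges over distributions of $d$ features and a label on arbitrary finite alphabets. We write $\Pi^u_\varepsilon(I,d)$ when $p$ is restricted to distributions under which each $X_i$ is uniform.*

The restriction concerns only the marginals. The features may depend on each other in any way.

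**Theorem 4.** *Fix $0<\varepsilon\le1/4$. For all $4\le I\le d$, with constants depending only on $\varepsilon$,*

$$\Pi_\varepsilon(I,d)=\Theta\Big(I\ln\frac{ed}{I}\Big),\qquad \Pi^u_\varepsilon(I,d)=\Theta\Big(I\min\Big\{I,\ln\frac{ed}{I}\Big\}\Big).$$

*The upper bounds are attained by deterministic classifiers.*

The lower bounds are proved in Section 4 and the upper bounds in Sections 5–7. For $I\ge d$, Corollary 1 below shows that both prices are $O(I)$.

## 4. A Lower Bound on the Entropy of Accurate Clusterings

In this section we construct problems in which each feature matters on only a small part of its values. A stochastic mapping can output noise on the other values at no cost in information. A mapping of low entropy has to single out the relevant values, and this costs a logarithmic factor.

Fix integers $k,R\ge1$ and a multiple $n$ of $2R$. There are $R$ groups of $k$ features, each with $n$ values. In each feature $n/2R$ values have type $0$, another $n/2R$ have type $1$, and the rest have type $*$. An *active* feature receives an independent fair bit and takes a uniform value of that type. An *inactive* feature takes an independent uniform value of type $*$. The label is the parity of the bits of the active features. We consider two distributions.

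- Under $p_{\rm all}$ all $Rk$ features are active.
- Under $p_{\rm one}$ there is an additional uniform feature $X_0$, whose values are divided into $R$ equal blocks. The block of $X_0$ selects the only active group. Every feature is then uniformly distributed.

**Theorem 5.** *Take zero-one loss and uniform weights. There is a classifier of zero loss with $I(Q)=k\ln2$ under $p_{\rm all}$, and one with $I(Q)=k\ln2+\ln R$ under $p_{\rm one}$. Under either distribution, every classifier $Q'$ satisfies*

$$H(Q')\ge\big(\tfrac12-L(Q')\big)\,k\ln(2R).\tag{3}$$

*Proof.* Map the types $0$ and $1$ to themselves, and map type $*$ to a fair coin. This costs $(\ln 2)/R$ in information per feature. Under $p_{\rm one}$ also map $X_0$ to its block, which costs $\ln R$. The table returns the parity of the clusters of the active features, and it never errs.

Now consider $Q'$ and one of the $Rk$ features, say $i$. Let $P_0,P_1,P_*$ be the laws of its cluster given its type ($P_*$ is arbitrary if $R=1$). Let $\tau_i$ be the total variation distance between $P_0$ and $P_1$. Independent draws $c_0,c_1,c_*$ from the three laws define a deterministic mapping of the types. With probability at least $\tau_i$ we have $c_0\ne c_1$. One of these two then also differs from $c_*$, so the mapping has a cluster of weight exactly $1/2R$. Since $\nu_i$ is the average of the cluster distributions of these mappings, concavity of entropy gives

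$$H_i(Q')\ge\tau_i\,\frac{\ln(2R)}{2R}.$$

Given the set of active features, all other clusters are independent of the label and the active clusters. For the vector $c$ of active clusters, $\Pr(c,Y=0)-\Pr(c,Y=1)$ is the product of the factors $(P_0(c_i)-P_1(c_i))/2$. Its $L_1$ norm is $\prod_{i\text{ active}}\tau_i$. A product of numbers in $[0,1]$ is at most their average, so

$$1-2L(Q')\le\mathbb E\prod_{i\text{ active}}\tau_i\le\frac1{Rk}\sum_i\tau_i .$$

The two displays give (3). ∎

For the lower bounds in Theorem 4, take $k=\lfloor I/2\rfloor\ge I/3$ and $R_0=\lfloor(d-1)/k\rfloor$, so that $2R_0\ge 3d/(2I)$. Use $p_{\rm all}$ with $R=R_0$, and $p_{\rm one}$ with $R=\min\{R_0,2^k\}$. Pad to $d$ features with independent uniform ones, which does not affect the proof. In both cases the information is at most $I$. By (3), a loss of at most $1/4$ requires entropy at least $\frac14k\ln(2R)$, which has the claimed order.

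## 5. Decomposition of a Single Stochastic Mapping

In this section we split a stochastic mapping into a deterministic part and one noisy bit. We then find a deterministic substitute for the bit.

Fix one feature, with weights $\mu$ and mapping $q$. Let $\nu$ be any distribution of full support on the clusters. Define

$$r(x,c)=\frac{q(c|x)}{\nu(c)},\qquad u=r-1,\qquad D(x)=D(q(\cdot|x)\|\nu),$$

$$\bar D=\mathbb E_\mu D(X),\qquad \gamma=\min\{1,\mathbb E_\nu\max_xu(x,c)^2\}.$$

We have $D(x)=\mathbb E_\nu\varphi(r)$ for $\varphi(r)=r\ln r-r+1$. The behavior of $\varphi$ at $1$ and at infinity gives

$$\min\{u^2,|u|\}\lesssim\varphi(r),\qquad |u|(1+\ln_+r)\lesssim\varphi(r)\ \text{ if }|u|>\tfrac14.\tag{4}$$

Let $\Psi(s,\gamma)=s\ln(e+\gamma/s)$, with $\Psi(0,\gamma)=0$. This function is concave, homogeneous of degree one, nondecreasing in both arguments, and at least $s$.

Suppose that a random set $A$ of feature values has $\mathbb E\mu(A)\le s$ and $\Pr(A\ne\emptyset)\le\gamma$. Binary entropy at $v$ is at most $v\ln(e/v)$. Jensen's inequality, conditioned on $A\neq\emptyset$, therefore gives for an independent $X\sim\mu$

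$$H(1_A(X)|A)\le2\Psi(s,\gamma).\tag{5}$$

The first lemma is related to the reduction of locally private mappings to one bit by public sampling (Bassily & Smith, 2015). Here the likelihood ratios need not be bounded.

**Lemma 1.** *There are a seed $Z$ independent of $X$, a function $T(x,Z)$ with at most $4m$ values (where $m$ is the number of clusters), and a function $a(x,Z)\in[-\frac12,\frac12]$ with the following properties. If $B\in\{\pm1\}$ has mean $a(x,Z)$ given $x$ and $Z$, then a fixed function of $(Z,T,B)$ has law $q(\cdot|x)$ for every $x$. Moreover, for $X\sim\mu$,*

$$H(T|Z)\lesssim\Psi(\bar D,\gamma),\qquad \mathbb E\,a(X,Z)^2\lesssim\bar D,\qquad\mathbb E\max_xa(x,Z)^2\lesssim\gamma .$$

*Proof.* Write $u=u'+u''$ with $u'=u1\{|u|\le\frac14\}$. The seed contains two independent candidates $c_+,c_-\sim\nu$. Set

$$a(x,Z)=u'(x,c_+)-u'(x,c_-).$$

The two bounds on $a$ follow from (4) and the definition of $\gamma$. The candidate $c_B$ selected by the bit has law $\nu\rho$, where

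$$\rho=1+u'-\mathbb E_\nu u'\in[\tfrac12,\tfrac32],\qquad r-\rho=u''-\mathbb E_\nu u''.$$

We correct $\rho$ to $r$ by rejection. Put $b=(r-\rho)_+$ and $\tau(x)=\mathbb E_\nu b=\mathbb E_\nu(\rho-r)_+$. By (4), $\tau(x)\le\mathbb E_\nu|u''|\lesssim D(x)$. Add a uniform $\xi\in[0,1]$ to the seed, and define the sets of values that reject each candidate:

$$A_\pm=\{x:\ \xi<1-r(x,c_\pm)/\rho(x,c_\pm)\}.$$

The message $T$ records whether $x\in A_+$ and whether $x\in A_-$. If either holds, it also contains a replacement $C^*$ of law $P_x=\nu b(x,\cdot)/\tau(x)$. The replacement is computed from $x$ and a further independent seed $Z'$, chosen below. The output is $C^*$ if $x\in A_B$, and $c_B$ otherwise. Its law is $\nu\min\{\rho,r\}+\nu b=\nu r$, as required.

It remains to bound the entropy. Put $v(c)=\min\{1,\max_x|r-\rho|\}$ and $V=\mathbb E_\nu v$. Since $|u''|\le4u^2$, we have $V\le8\gamma$. Since $\rho\ge\frac12$, we have $\Pr(x\in A_\pm)\le2\tau(x)$ and $\Pr(A_\pm\ne\emptyset)\le2V$. By (5), the two membership bits have entropy $\lesssim\Psi(\bar D,\gamma)$ given the seed.

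Let $E$ be the event $X\in A_+\cup A_-$, and assume that it has positive probability, since otherwise we are done. Choose $Z'$ by Theorem 2, for the law of $X$ given $E$ and the channel $P_x$. The seed $Z'$ remains independent of $X$ given $E$. Mutual information is at most the average divergence from any fixed distribution, and $\Pr(E|X=x)\le4\tau(x)$. Hence the replacement contributes at most

$$\Pr(E)H(C^*|Z',E)\lesssim\mathbb E_\mu\,\tau(X)\big[1+D(P_X\|\nu v/V)\big].$$

We have $b/v\le\max\{1,b\}$ wherever $b>0$. Also $b\le r$, and $b>1$ implies $r>3/2$. Therefore, by (4),

$$\tau(x)D(P_x\|\nu v/V)\le\mathbb E_\nu\, b\ln_+b+\tau(x)\ln\frac V{\tau(x)}\lesssim D(x)+\Psi(\tau(x),V).$$

Averaging over $x$ and using concavity of $\Psi$ completes the proof. ∎

Reproducing the law of $B$ would require a message with probability of order $|a|$. We can afford only order $a^2$. The next lemma achieves this by asking only that the substitute be as useful as $B$ for estimation. This is the variance form of the "less noisy" order on channels (Makur & Polyanskiy, 2018). We write $\operatorname{mmse}(U|O)=\mathbb E\operatorname{Var}(U|O)$.

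**Lemma 2.** *Let $B\in\{\pm1\}$ have mean $a(x)\in[-\frac12,\frac12]$ given $X=x$. There is a random set $A$, independent of $X$ and with law depending only on $a$, such that $\Pr(x\in A)\lesssim a(x)^2$ and $\Pr(A\ne\emptyset)\lesssim\max_xa(x)^2$. For every law $\pi$ of $X$ and every real function $\psi$, it satisfies*

$$\operatorname{mmse}(\psi(X)\,|\,A,1_A(X))\le\operatorname{mmse}(\psi(X)\,|\,B).$$

*Proof.* For $j\ge1$, a sign $s$ and $\xi\in[0,1]$, let

$$A_{js\xi}=\{x:\ 2^{-j-1}<s\,a(x)\le2^{-j},\ \ |a(x)|\ge\xi2^{-j}\}.$$

Draw $\xi$ uniformly, and choose each pair $(j,s)$ with probability $\frac434^{-j}$. These probabilities sum to $8/9$. Let $A=A_{js\xi}$, or $A=\emptyset$ if no pair is chosen. A value $x$ can belong to $A$ for only one pair, and that pair has $4^{-j}<4a(x)^2$. This gives the first probability bound, and summing a geometric series gives the second.

Assume that $\mathbb E_\pi\psi=0$. A direct calculation gives

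$$\operatorname{Var}\mathbb E[\psi|B]=\frac{(\mathbb E_\pi\psi a)^2}{1-(\mathbb E_\pi a)^2}\le\tfrac43(\mathbb E_\pi\psi a)^2 .$$

We have $a=\sum_{j,s}s2^{-j}\,\mathbb E_\xi1_{A_{js\xi}}$. Sets with different pairs $(j,s)$ are disjoint, so $\sum_{j,s}\mathbb E_\xi\pi(A_{js\xi})\le1$. By Cauchy–Schwarz, omitting sets of measure zero,

$$\tfrac43(\mathbb E_\pi\psi a)^2\le\sum_{j,s}\tfrac434^{-j}\,\mathbb E_\xi\frac{(\mathbb E_\pi\psi1_{A_{js\xi}})^2}{\pi(A_{js\xi})}\le\operatorname{Var}\mathbb E[\psi|A,1_A(X)].$$

The law of total variance finishes the proof. ∎

## 6. An Upper Bound for Arbitrary Distributions

In this section we apply the two lemmas to all features together. The weights $\mu_i$ need not be related to $p$. Let $\lambda=1$ for zero-one loss, and $\lambda=1+\ln n_y$ for any other loss with values in $[0,1]$.

**Theorem 6.** *Let $p$ and $Q$ be arbitrary and let $0<\varepsilon<1$. Define $\bar D_i$ and $\gamma_i$ as in Section 5, with any reference distributions of full support. There is a distribution over deterministic classifiers $h$, with at most $2^{O(\lambda/\varepsilon^2)}m_i$ clusters for feature $i$, such that $\mathbb EL(h)\le L(Q)+\varepsilon$ and, for every $i$,*

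$$\mathbb EH_i(h)\lesssim\lambda\varepsilon^{-2}\,\Psi(\bar D_i,\gamma_i).\tag{6}$$

*In particular, the references $\nu_i$ give $\mathbb EH_i(h)\lesssim\lambda\varepsilon^{-2}I_i\ln(e+1/I_i)$, where $I_i=I_i(Q)$.*

*Proof.* Apply Lemma 1 with independent seeds, and write $Z,T,B$ for the resulting vectors. The prediction $\hat Y$ of $Q$ can be generated from $(Z,T,B)$. Let $F_y=\Pr(\hat Y=y|X,Z)$, so that $L(Q)=\mathbb E\sum_yF_y\,l(y,Y)$.

Put $t=\lceil6\lambda/\varepsilon^2\rceil$. Given $Z$, draw independent sets $A_i^1,..,A_i^t$ from Lemma 2 for each function $a_i(\cdot,Z_i)$. Cluster feature $i$ by

$$h_i(x)=\big(T_i(x,Z_i),1_{A_i^1}(x),..,1_{A_i^t}(x)\big).$$

Once the seeds and sets are fixed, this is a deterministic mapping with at most $2^{t+2}m_i$ values. The two lemmas, (5) and subadditivity of entropy give (6).

Let $G$ consist of the seeds, the sets and all the $h_i(X_i)$. We analyze the table that predicts $y$ with probability $\bar F_y=\mathbb E[F_y|G]$. Choosing the best label in each cell instead can only reduce the loss.

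For comparison, let $B^1,..,B^t$ be independent copies of $B$ given $(X,Z)$. For every bounded function $U$ of $(X,Z)$ we claim that

$$\operatorname{mmse}(U|G)\le\operatorname{mmse}(U|Z,T,B^1,..,B^t).\tag{7}$$

As in the usual tensorization of the less noisy order, replace the bits $B_i^s$ by the pairs $(A_i^s,1_{A_i^s}(X_i))$ one at a time. At each step let $O$ denote all the other observations, which include $Z$. Given $O$, both the bit and its substitute depend on $X$ only through $X_i$. With either one, the error splits into $\operatorname{mmse}(U|O,X_i)$ and the error of estimating $\psi(X_i)=\mathbb E[U|O,X_i]$. Lemma 2, with $\pi$ the law of $X_i$ given $O$, shows that the second term does not increase. This proves (7).

*Zero-one loss.* Generate one prediction from each $B^s$. Their empirical distribution estimates $F_y$ with conditional variance at most $F_y/t$. By (7), $\mathbb E\sum_y(F_y-\bar F_y)^2\le1/t$. The excess loss is thus $\mathbb E(F_Y-\bar F_Y)\le t^{-1/2}\le\varepsilon$.

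*General loss.* Condition on $(X,Z)$. For each $i$, let $B_i$ be an independently and uniformly chosen entry of the list $(B_i^1,..,B_i^t)$, and generate $\hat Y$ from these bits. Then $\hat Y$ has law $F$. Let $\hat F$ be its law given the lists. This is a function of $(Z,T,B^1,..,B^t)$.

Let $P$ be the law of $B_i$, and consider the channel from $B_i$ to its list. An input law $P'$ produces the density $\frac1t\sum_s(P'/P)(B_i^s)$ with respect to $P^{\otimes t}$. The divergence at the output is therefore at most $\chi^2(P'\|P)/t$. This is at most $3D(P'\|P)/t$ by Pinsker's inequality, since $P(\pm1)\ge\frac14$. Applying Theorem 3 to the law of $B$ given $\hat Y=y$, and averaging over $y$, we get

$$\mathbb ED(\hat F\|F)=I(\hat Y;B^1,..,B^t)\le\tfrac3tI(\hat Y;B)\le\tfrac3t\ln n_y .$$

Now remove the conditioning. Since $\|\sqrt{\hat F}-\sqrt F\|_2^2\le D(\hat F\|F)$, inequality (7) gives $\sum_y\operatorname{mmse}(\sqrt{F_y}|G)\le\frac3t\ln n_y$. Let $F'$ be an independent copy of $F$ given $G$. The excess loss is at most

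$$\tfrac12\mathbb E\|F-\bar F\|_1\le\tfrac12\mathbb E\|F-F'\|_1\le\mathbb E\|\sqrt F-\sqrt{F'}\|_2\le\sqrt{6(\ln n_y)/t}\le\varepsilon.\qquad∎$$

## 7. An Upper Bound Independent of the Number of Features

The logarithm in (6) is large when a mapping reacts strongly to rare values. In this section we show that, when the weights are the true marginals, a classifier gains almost nothing from reactions that are exponentially rare in its total information.

**Theorem 7.** *Suppose that $\mu_i$ is the marginal of $X_i$ under $p$ for every $i$. For every $Q$ and $0<\varepsilon<1$ there is a distribution over deterministic classifiers $h$, with at most $2^{O(\lambda/\varepsilon^2)}m_i$ clusters for feature $i$, such that $\mathbb EL(h)\le L(Q)+2\varepsilon$ and, for every $i$,*

$$\mathbb EH_i(h)\lesssim\frac{\lambda}{\varepsilon^2}\Big(\lambda+\frac{1+I(Q)}{\varepsilon}\Big)I_i(Q).$$

*Proof.* Use the references $\nu_i$, so that $\bar D_i=I_i$. For large absolute constants $c_0$ and $c_1$, set

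$$\Lambda=\lceil c_0(1+I(Q))/\varepsilon\rceil,\qquad M=2^{\Lambda+1},\qquad\kappa=e^{c_1(\Lambda+\lambda)}.$$

We construct $\tilde Q$, with the same table as $Q$, whose parameters relative to the same references satisfy

$$L(\tilde Q)\le L(Q)+\varepsilon,\qquad \bar D_i(\tilde Q)\le2I_i,\qquad\gamma_i(\tilde Q)\le\kappa^4I_i.\tag{8}$$

Theorem 6 applied to $\tilde Q$ then gives the result, because $\Psi(2I_i,\kappa^4I_i)\lesssim I_i\ln\kappa$. In the steps below, norms and inner products are taken in $L_2(\nu_i)$ or $L_2(\bigotimes_i\nu_i)$. The hidden constants do not depend on $c_0$ or $c_1$. We drop the index $i$ when treating one feature.

*Step 1: clipping.* If $I_i>\kappa^{-4}$, leave $q_i$ unchanged. The last two conditions in (8) then hold trivially. Otherwise define

$$\sigma(c)^2=\mathbb E_\mu\min\{u(X,c)^2,M^2\}.$$

By (4), $\|\sigma\|^2\lesssim MI_i$, so $\kappa\|\sigma\|\le\frac12$ when $c_1$ is large. Let $u^\flat$ be $u$ clipped to $[-\kappa\sigma(c),\kappa\sigma(c)]$, and set

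$$r^\flat=1+u^\flat,\qquad\beta(x)=\mathbb E_\nu u^\flat,\qquad\tilde r=\frac{r^\flat}{1+\beta},\qquad\tilde q=\nu\tilde r .$$

Then $|\beta|\le\kappa\|\sigma\|\le\frac12$. By Pinsker's inequality we also have $|\beta|\le\mathbb E_\nu|u|\le\sqrt{2D(x)}$. Since $r^\flat$ lies between $1$ and $r$,

$$D(\tilde q(\cdot|x)\|\nu)=\frac{\mathbb E_\nu\varphi(r^\flat)-\varphi(1+\beta)}{1+\beta}\le2D(x).$$

Moreover $|\tilde r-1|\le2\kappa(\sigma+\|\sigma\|)$, so $\gamma_i(\tilde Q)\le16\kappa^2\|\sigma\|^2\le\kappa^4I_i$. It remains to compare the losses.

*Step 2: damping the likelihood ratios.* We will use a second moment argument, but the divergence does not control the second moments of $r$. We first damp its large values with a complex parameter, and undo the damping in Step 4.

Couple $C\sim q(\cdot|x)$ with $\tilde C\sim\tilde q(\cdot|x)$, independently for different features. Keep $\tilde C=C$ with probability $\min\{1,\tilde r/r\}$, evaluated at $C$. Otherwise draw $\tilde C$ afresh from the law proportional to $\nu(\tilde r-r)_+$.

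Let $k(x,c)=\lfloor\log_2\max\{r,1\}\rfloor$. By (4), $\mathbb E\,k(X,C)\lesssim I_i$. For complex $\zeta$ with $|\zeta|=\frac12$, put $\omega=\zeta^k1\{k\le\Lambda\}$ and

$$g_x(c)=r(x,c)\,\omega(x,c),\qquad\tilde g_x(c)=\frac{\mathbb E[\omega(x,C)1\{\tilde C=c\}\mid X=x]}{\nu(c)}.$$

Both functions use the weight of the original cluster $C$. Consequently

$$\mathbb E_\nu g_x=\mathbb E_\nu\tilde g_x.\tag{9}$$

We need two estimates:

$$\|g_x-1\|^2+\|\tilde g_x-1\|^2+|\mathbb E_\nu g_x-1|\lesssim D(x),\tag{10}$$

$$\big\|\,\mathbb E_\mu|g_X-\tilde g_X|\,\big\|\lesssim\sqrt{MI_i}/\kappa.\tag{11}$$

Where $r<2$ we have $g_x=r$, and elsewhere $|g_x|\le2$. Thus $|g_x-1|\le3\min\{|u|,1\}$ and $|\mathbb E_\nu g_x-1|\le2\mathbb E_\nu r1\{r\ge2\}$. By (4), this bounds the first and third terms of (10). For an unchanged feature $\tilde g_x=g_x$, and both estimates follow.

For a clipped feature,

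$$\tilde g_x-g_x=\bar\omega\,(\tilde r-r)_+-\omega\,(r-\tilde r)_+ ,$$

where $\bar\omega$ is the mean weight of a discarded draw, so $|\bar\omega|\le1$. Put $b=|u-u^\flat|1\{r<M\}$. We have $|\omega|=2^{-k}1\{r<M\}$, and $r^\flat>r$ is possible only where $r<1$. Hence

$$|\tilde g_x-g_x|\le2^{-k}b+|\tilde r-r^\flat|\le2^{-k}b+2|\beta|(1+\kappa\sigma).\tag{12}$$

Here $2^{-k}b\le2\min\{|u|,1\}$, $\beta^2\le2D(x)$ and $\|1+\kappa\sigma\|\le\frac32$. So $\|\tilde g_x-g_x\|^2\lesssim D(x)$, which completes (10).

For (11), the inequality $(|u|-w)_+\le u^2/w$ gives $\mathbb E_\mu b\le\sigma/\kappa$. (Where $\sigma=0$, both sides vanish.) Since $\mathbb E_\nu u=0$, we also have $|\beta|\le\mathbb E_\nu b+\mathbb E_\nu u1\{r\ge M\}$. By (4), $\mathbb E_\mu|\beta|\lesssim\|\sigma\|/\kappa+I_i$. Finally $I_i\le\sqrt{I_i}/\kappa^2$ for a clipped feature, so averaging (12) proves (11).

*Step 3: the second moment.* Call an input $x=(x_1,..,x_d)$ *good* if $\sum_iD_i(x_i)\le\Lambda$, and let

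$$\Delta_x=\bigotimes_ig_{i,x_i}-\bigotimes_i\tilde g_{i,x_i}.$$

For any function $g$ we have $\|g\|^2=1+2\operatorname{Re}(\mathbb E_\nu g-1)+\|g-1\|^2$. By (9) and (10), the norms of $g_{i,x_i}$ and $\tilde g_{i,x_i}$ are therefore at most $e^{O(D_i(x_i))}$.

Let $x$ and $x'$ be good, and let $\bigotimes_iw_i$ be either of the two products in $\Delta_{x'}$. Replacing one factor at a time gives

$$\Big|\Big\langle\Delta_x,\bigotimes_iw_i\Big\rangle\Big|\le e^{O(\Lambda)}\sum_i\big|\langle g_{i,x_i}-\tilde g_{i,x_i},\,w_i-1\rangle\big|,$$

where (9) allowed us to subtract $1$ from $w_i$.

Let $(X,Y)$ and $(X',Y')$ be independent draws from $p$. The $i$-th summand depends only on $X_i$ and $X_i'$, which are independent with law $\mu_i$. By (10) and (11), its expectation is at most

$$\big\|\,\mathbb E|g_{i,X_i}-\tilde g_{i,X_i}|\,\big\|\cdot\big\|\,\mathbb E|w_i-1|\,\big\|\lesssim\sqrt M\,I_i/\kappa .$$

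Since $\sqrt M\,I(Q)\le e^{O(\Lambda)}$, we conclude that

$$\mathbb E\big[1\{X,X'\text{ good}\}\,|\langle\Delta_X,\Delta_{X'}\rangle|\big]\le e^{O(\Lambda)}/\kappa.\tag{13}$$

*Step 4: comparing the losses.* For a vector $c$ of clusters, let $f_y(c)=1-\sum_{y'}q(y'|c)\,l(y',y)\in[0,1]$. Then $L(\tilde Q)-L(Q)=\mathbb E[f_Y(C)-f_Y(\tilde C)]$. The sum $\sum_y\|f_y\|^2$ is at most $1$ for zero-one loss and at most $n_y$ in general. In both cases it is at most $e^\lambda$. Consider the polynomial

$$P(\zeta)=\mathbb E\Big[1\{X\text{ good}\}\big(f_Y(C)-f_Y(\tilde C)\big)\prod_i\omega_i(X_i,C_i)\Big].$$

By the definitions of $g$ and $\tilde g$,

$$P(\zeta)=\sum_y\big\langle\mathbb E[1\{X\text{ good},Y=y\}\Delta_X],\,f_y\big\rangle .$$

For $|\zeta|=\frac12$, Cauchy–Schwarz and (13) give

$$|P(\zeta)|^2\le e^\lambda\,\mathbb E\big[1\{X,X'\text{ good},\,Y=Y'\}\langle\Delta_X,\Delta_{X'}\rangle\big]\le e^{\lambda+O(\Lambda)}/\kappa .$$

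Let $E$ be the event that $X$ is good and $\sum_ik_i(X_i,C_i)\le\Lambda$. The sum of the coefficients of $\zeta^0,..,\zeta^\Lambda$ in $P$ is exactly $\mathbb E[1_E(f_Y(C)-f_Y(\tilde C))]$. By Cauchy's coefficient estimate, its absolute value is at most $2^{\Lambda+1}\max_{|\zeta|=1/2}|P(\zeta)|$. For large $c_1$ and $c_0\ge2$, this is at most $e^{-\Lambda}\le\varepsilon/2$.

By Markov's inequality, $\Pr(E^c)\lesssim I(Q)/\Lambda$, so $\Pr(E^c)\le\varepsilon/2$ for large $c_0$. This proves (8). ∎

**Corollary 1.** *Take zero-one loss and uniform weights, and let $I\ge1$ and $0<\varepsilon<1$. For every $p$ and every $Q$ with $I(Q)\le I$, there is a deterministic $h$ with at most $c_\varepsilon m_i$ clusters for feature $i$ such that*

$$L(h)\le L(Q)+\varepsilon,\qquad H(h)\le c_\varepsilon I\ln(e+d/I).$$

*Here $c_\varepsilon$ depends only on $\varepsilon$. If each $X_i$ is uniform under $p$, the logarithm can be replaced by $\min\{I,\ln(e+d/I)\}$.*

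*Proof.* Put $\eta=\varepsilon/4$, and apply Theorem 6 or Theorem 7 so that $\mathbb EL(h)\le L(Q)+\eta$. Concavity gives $\sum_i\Psi(I_i,1)\le I\ln(e+d/I)$. So $\mathbb EH(h)$ is $O_\varepsilon(I\ln(e+d/I))$ in the first case and $O_\varepsilon(I^2)$ in the second. The event $H(h)\le\mathbb EH(h)/\eta$ has probability at least $1-\eta$. Some $h$ in this event has loss at most $(L(Q)+\eta)/(1-\eta)\le L(Q)+\varepsilon$. ∎

This completes the proof of Theorem 4.

## 8. Applications

In this section we translate the results into sample sizes, for zero-one loss. We let $n$ grow with all other parameters fixed, so that $K=o(n)$ for classifiers with a bounded number of clusters. A bound *certifies* a value $v$ if its right-hand side is at most $v$ for some classifier.

**Corollary 2.** *Fix $d,m,n_y,\varepsilon,\delta$ and $\alpha\ge1$, and let $n$ be large enough. Suppose that (2) holds on a sample of size at most $\alpha n$, and certifies $v<1$ with at most $m$ clusters per feature. Then, with probability at least $1-\delta$, (1) certifies $v+\varepsilon$ on a fresh sample of any given size*

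$$N\ge c'_\varepsilon\,\alpha n\ln(e+d/\alpha).$$

*If each $X_i$ is uniform under $p$, the logarithm can be replaced by its minimum with $\alpha$.*

*Proof.* The certifying classifier has $L(Q)\le v$ and $I(Q)\le2\alpha$. Corollary 1 gives $h$ with $L(h)\le v+\varepsilon/4$ and $K=o(n)$. By Hoeffding's inequality, $\hat L(h)\le v+\varepsilon/2$ with probability at least $1-\delta$. The square root in (1) is at most $\varepsilon/2$ once $N\ge2n(H(h)+1)/\varepsilon^2$. ∎

The next result shows that the passage from $\alpha$ to $\alpha^2$ is necessary. It does so on problems where (2) is optimal up to a constant factor in the sample size.

**Theorem 8.** *Fix $k\ge4$, $R=2^k$ and $\delta$, and let $n\to\infty$ through multiples of $2R$. Consider the distributions $p_{\rm one}$, over all assignments of types to values. For large $n$:*

1. *With $N=16kn$, bound (2) certifies $1/4$.*
2. *With $N\le k^2n$, bound (1) fails to certify $1/4$ with probability at least $1-\delta$.*
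3. *With $N\le kn/32$, every learning algorithm has expected loss at least $1/2-o(1)$ for some assignment.*

*Proof.* The classifier of Theorem 5 has no empirical loss and information $2k\ln2$. With $N=16kn$, the right-hand side of (2) tends to $\sqrt{\ln2}/4<1/4$. This proves the first claim.

Suppose that (1) holds and certifies $1/4$ through $Q'$. Then $L(Q')\le1/4$, and (3) gives $H(Q')\ge\frac14k^2\ln2$. The square root in (1) is at most $1/4$, so $N\ge8nH(Q')>k^2n$. This proves the second claim.

The third claim follows from a standard first moment calculation for random parity equations. In each feature, fix the values of type $*$ and arrange the others in $w=n/2R$ pairs. Let a hidden fair coin decide which member of each pair has type $0$. The law of $X$ does not depend on the coins. Each label reveals the sum modulo two of $k$ coins, one chosen uniformly from each feature of the active group. The label of a test point is uniform given the data, unless its equation lies in the span of the training equations of its group.

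With probability $1-o(1)$, that group has at most $N_0=\lfloor kw/8\rfloor-1$ training equations. Let $P_s$ be the probability that $s$ uniform draws from $w$ pairs hit each pair an even number of times. It equals the $s$-th moment of an average of $w$ independent signs. It therefore vanishes for odd $s$, is nonincreasing along even $s$, and is at most $(s/w)^{s/2}$. A union bound over subsets of equations shows that the test equation lies in the span with probability at most

$$o(1)+\sum_{s\ge2\text{ even}}\binom{N_0}{s-1}P_s^k .$$

For $s\le w/4$, we use $\binom{N_0}{s-1}\le\frac s{N_0+1}\big(\frac{e(N_0+1)}s\big)^s$. The summand is then at most

$$\frac{s}{N_0+1}\Big[\frac{ek}{8}\Big(\frac sw\Big)^{k/2-1}\Big]^s\le\frac{s\,2^{-s}}{N_0+1}.$$

For $s>w/4$, monotonicity gives $P_s\le2^{2-w/4}$, so these terms sum to at most $2^{N_0+2k-kw/4}$. Both contributions tend to zero. Averaging over the coins proves the claim. ∎

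## 9. Discussion

For zero-one loss and a fixed excess loss, we have found the exact worst-case order of the saving that mutual information offers over entropy in grid clustering. With few features the saving is a constant factor, which agrees with the single-feature experiments of Seldin and Tishby (2008). It grows logarithmically with the number of features. Under uniform marginals it stops growing when the entropy reaches the square of the information, which requires exponentially many features. Theorems 6 and 7 bound each feature separately, so they also apply to the weighted penalties that arise when the features have different cardinalities.

We have not determined the best dependence on $\varepsilon$ or, for general losses, on $n_y$. Some dependence on $n_y$ is needed in Theorem 7. Gavinsky et al. (2019) considered the task of producing a string that is slightly correlated with $d$ input bits. This task has $2^d$ possible answers. It can be solved from noisy observations of constant total information, but requires order $\sqrt d$ exact bits.

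Our upper bounds are existence results, since the new table is chosen using $p$. Whether a table of comparable quality can be found and stored efficiently remains open.
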